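# What a Shared Perturbation Misses in Adversarial Low-Rank Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Low-Rank Adaptation (LoRA) of vision-language models has been formulated as a game against one perturbation shared by all images, while the resulting models are tested against a separate perturbation for each image. We ask what the shared adversary misses, and show that it misses essentially the same perturbations for every adapter. We consider locally flat $K$-class models whose adapters change the input gradients within a subspace of dimension $r$. The gradients of the frozen model are arbitrary. We prove that one fixed bank, holding a perturbation of radius $(1+\eta)\epsilon$ for each image and wrong class, nearly matches the white-box $\ell_\infty$ attack of radius $\epsilon$ on all adapters whose shared error at radius $\lambda\epsilon$ is at most $\beta$. For $\eta\lambda$ above an absolute constant, the worst-case shortfall has order

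$$\min\Big\{1,\ \beta+\sqrt{K\beta\,u\,e^{\Theta(u)}}\Big\},\qquad u=\frac{r}{(\eta\lambda)^2},$$

with matching upper and lower bounds. The critical ratio of radii is therefore $\sqrt r/\eta$, regardless of the input dimension. As a consequence, adversarial fine-tuning can use stored perturbations that are never refreshed, with a number of per-image attack passes independent of the dimension and the sample size.

## 1 Introduction

Vision-language models such as CLIP (Radford et al., 2021) are commonly adapted to new tasks with LoRA (Hu et al., 2022), which trains a low-rank correction to frozen weights. Making the adapted model robust is expensive, because adversarial training (Madry et al., 2018) attacks every image anew whenever the weights change.

Two cheaper adversaries are in use. The first *shares* one perturbation among images (Mummadi et al., 2019; Shafahi et al., 2020). Ghiasvand et al. (2025) formulate AdvCLIP-LoRA in this way, with the maximum over the perturbation outside the expectation over the data. They study stationarity of this objective and measure robustness with per-image attacks. The second adversary *stores* per-image attacks and reuses them, as in AdvPT (Zhang et al., 2024), one of their baselines.

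Each adversary fails on its own: **(i)** a shared perturbation cannot follow gradients that point in unrelated directions on different images, and **(ii)** even a rank-one adapter can evade stored perturbations. We show that for low-rank adapters each repairs the failure of the other. The gradients of two adapters differ within a subspace of dimension $2r$, and a shared perturbation can detect such a difference. If both adapters resist sharing, their gradients must therefore nearly agree on most images where both are vulnerable, and an attack stored for one works on the other.

Our contributions are the following.

- **Transfer.** Per-image attacks transfer between any two adapters that resist a shared perturbation. No bound on the adapter norms or on their distance is needed (Theorem 4.1).
- **One bank for all adapters.** A single fixed bank nearly matches the white-box attack on all such adapters (Theorem 4.2). The shortfall is optimal in the rank, the radii, the number of classes and the shared error (Theorem 5.1).
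- **Training.** An algorithm that writes each bank entry at most once competes with the most robust of these adapters after $O(\sqrt{K/\beta})$ attack passes (Theorem 4.3).
- **Necessity.** The guarantee fails if the bank, the shared adversary or the low-rank structure is removed (Proposition 5.2).

## 2 Preliminaries and Related Work

### 2.1 Locally Flat Classifiers

Let $\mathcal D$ be a finitely supported distribution of labeled images $\xi=(x,y)$, with $x\in\mathbb R^n$ and $K\ge2$ classes. No bound will depend on the size of its support. A *slot* of $\xi$ is a pair $s=(\xi,y')$ with $y'\ne y$. For weights $W$, the *margin* of this slot is the logit of $y$ minus the logit of $y'$.

In a locally flat model, as used by Moosavi-Dezfooli et al. (2018) to study shared perturbations, the margin at $x+\delta$ is

$$m_W(s)-\langle g_W(s),\delta\rangle. \tag{1}$$

We call $g_W(s)$ the *normal*. A perturbation *fools* $\xi$ if it makes the margin of some slot of $\xi$ nonpositive.

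Those authors construct a shared $\ell_2$ attack when all normals lie near one low-dimensional subspace. We place no condition on the normals of the frozen model, and we work with $\ell_\infty$ attacks.

### 2.2 Fine-Tuning via LoRA

LoRA replaces a frozen matrix $W_0$ by $W_0+BA$, where $A$ has $\rho$ rows. In both settings below, $g_W(s)-g_{W_0}(s)$ lies in a subspace of dimension at most $r$ that does not depend on $s$. The text encoder is frozen.

**(a) Input-layer adapters.** Adapt the first linear layer of a differentiable network, and linearize the rest at the frozen activations of each image. The margin becomes $m_0(s)-\langle q(s),W(x+\delta)-W_0x\rangle$, where $q(s)$ depends arbitrarily on the slot. The normal changes by $A^\top B^\top q(s)$, so $r=\rho$. If the layer acts on each of $P$ patches, then $r=\rho P$.

**(b) Linear encoders.** Adapt all $L$ layers of a linear image encoder. Normalizing the image embedding does not change the signs of the margins, so we omit it. The adapted and frozen encoders agree on every input whose frozen activations are annihilated by all the matrices $A$. These inputs form a subspace of codimension at most $r=\rho L$.

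### 2.3 Adversarial Robustness

The *radius* of a perturbation is an upper bound on its $\ell_\infty$ norm. A *bank* $b$ assigns a perturbation $b(s)$ to each slot. We compare three errors of $W$:

$$
\begin{aligned}
R_{\rm ind}(W,\epsilon)&=\mathcal D\{\xi:\text{some }\delta\text{ of radius }\epsilon\text{ fools }\xi\},\\
R_{\rm sh}(W,\epsilon)&=\max_{\|\delta\|_\infty\le\epsilon}\mathcal D\{\xi:\delta\text{ fools }\xi\},\\
R_{\rm bank}(W,b)&=\mathcal D\{\xi:b(s)\text{ fools }\xi\text{ for some slot }s\text{ of }\xi\}.
\end{aligned}
$$

The first is what per-image attacks estimate. The second is what the AdvCLIP-LoRA objective controls. Indeed, a fooled image has cross-entropy $F\ge\ln2$, so $R_{\rm sh}\le\Phi/\ln2$ for the primal function $\Phi(W)=\max_\delta\mathbb E_\xi F(W,\delta;\xi)$ at the same radius.

## 3 Proposed Algorithm

### 3.1 Adversarial Fine-Tuning with a Bank

Fix a test radius $\epsilon>0$, a slack $0<\eta\le1/4$, a ratio $\lambda\ge2$ and a tolerance $0<\beta\le1$. Given a family $\mathcal W$ of adapted models, put

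$$\mathcal W_\beta=\{W\in\mathcal W:R_{\rm sh}(W,\lambda\epsilon)\le\beta\}.$$

A slot is *vulnerable* for $W$ if $m_W(s)\le\epsilon\|g_W(s)\|_1$. Thus $R_{\rm ind}(W,\epsilon)$ is the mass of the images that have a vulnerable slot. We store slightly enlarged gradient-sign attacks (Goodfellow et al., 2015):

$$b_W(s)=(1+\eta)\,\epsilon\,\operatorname{sign}g_W(s).$$

### 3.2 Bank-LoRA Algorithm

Initially every slot is *empty* and holds the zero vector. Each round has three steps.

1) **Train.** Choose $W\in\mathcal W_\beta$ minimizing $R_{\rm bank}(W,b)$.

2) **Attack.** Find the images having an empty slot that is vulnerable for $W$. If their mass is at most $\sqrt{(K-1)\beta}$, return $W$.

3) **Store.** Set $b(s)=b_W(s)$ in every such slot, and mark it *filled*.

Step 1 is fine-tuning on a fixed augmented dataset, subject to resisting a shared perturbation. We treat it as an oracle. Per-image attacks are used only in steps 2 and 3, and filled slots are never changed.

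## 4 Robustness Analysis

We now state the guarantees, which are proved in Appendix B. They use two assumptions, both satisfied by the settings of Section 2.2.

**Assumption 4.1.** Every $W\in\mathcal W$ has margins of the form (1).

**Assumption 4.2.** There are an integer $r\ge1$ and vectors $g_0(s)$ with the following property. For each $W\in\mathcal W$, some subspace $E_W$ of dimension at most $r$ contains $g_W(s)-g_0(s)$ for all slots $s$.

The subspace may vary freely with the adapter, and the clean margins $m_W(s)$ are unrestricted. Throughout, $C$ is a sufficiently large absolute constant and

$$u=r/(\eta\lambda)^2 .$$

Let $\operatorname{Con}(W,W')$ be the set of images on which transfer fails. These are the images having a slot $s$ that is vulnerable for both $W$ and $W'$, yet satisfies $\langle g_W(s),b_{W'}(s)\rangle<m_W(s)$.

**Theorem 4.1 (transfer).** *Under Assumptions 4.1 and 4.2, if $\eta\lambda\ge C$, then all $W,W'\in\mathcal W_\beta$ satisfy*

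$$\mathcal D\big(\operatorname{Con}(W,W')\big)\le Ce^{Cu}\beta .$$

Different adapters may be vulnerable on different images, so one surrogate model need not suffice. The main theorem combines several surrogates into one bank.

**Theorem 4.2 (one bank for all adapters).** *Under the same hypotheses, there is a bank $b$ of radius $(1+\eta)\epsilon$ such that, simultaneously for all $W\in\mathcal W_\beta$,*

$$R_{\rm ind}(W,\epsilon)\le R_{\rm bank}(W,b)+4\beta+C\sqrt{(K-1)\,\beta\,u\,e^{Cu}} .$$

**Theorem 4.3 (training).** *Under the same hypotheses, suppose that $\mathcal W_\beta\neq\emptyset$. Then Bank-LoRA stops within $1+\sqrt{(K-1)/\beta}$ rounds, and its output satisfies*

$$R_{\rm ind}(\widehat W,\epsilon)\le\min_{W\in\mathcal W_\beta}R_{\rm ind}\big(W,(1+\eta)\epsilon\big)+Ce^{Cu}\sqrt{(K-1)\beta}.$$

**Remark 4.1.** We always have $R_{\rm bank}(W,b)\le R_{\rm ind}(W,(1+\eta)\epsilon)$. Theorem 4.2 thus gives a fixed adversarial dataset that tracks the white-box error of every adapter in $\mathcal W_\beta$ from both sides, including adapters chosen after seeing it. For targeted attacks each image has one slot, and $K-1$ is replaced by $1$.

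**Remark 4.2.** Suppose the true margins differ from (1) by at most $\omega$ within radius $\lambda\epsilon$. Apply Theorem 4.2 with $m_W-\omega$ in place of $m_W$. Its conclusion then holds for the true model, provided that $R_{\rm sh}$ and $R_{\rm bank}$ count margins up to $2\omega$ as errors.

## 5 Lower Bounds

The proofs for this section are in Appendix C.

### 5.1 Tightness

**Theorem 5.1.** *For all $r\ge1$ and $K\ge2$, and all $\epsilon,\eta,\lambda,\beta$ as in Section 3.1, there is an instance of setting (a) with rank-$r$ adapters that has the following property. For every bank $b$ of radius $(1+\eta)\epsilon$, some $W\in\mathcal W_\beta$ satisfies*

$$R_{\rm ind}(W,\epsilon)-R_{\rm bank}(W,b)\ge\frac14\min\Big\{1,\ \max\Big\{\beta,\ \tfrac18\sqrt{(K-1)\,\beta\,u\,e^{u/128}}\Big\}\Big\}.$$

Only the absolute constants in Theorem 4.2 can therefore be improved. Above the threshold $\lambda\asymp\sqrt r/\eta$, the square-root term decays like $1/\lambda$. Below it, this term grows exponentially in $r/(\eta\lambda)^2$.

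### 5.2 Ablation Study

**Proposition 5.2.** *Let $r,T\ge1$ be integers and let $\kappa,\omega>0$. There is a binary instance of setting (a) with rank-$r$ adapters that has the following property. For every bank storing $T$ perturbations of radius $\kappa\epsilon$ per image, some adapter satisfies*

$$R_{\rm ind}(W,\epsilon)=1,\qquad R_{\rm bank}(W,b)\le\omega,\qquad R_{\rm sh}(W,\lambda\epsilon)\le e^{-r/(2\lambda^2)}\quad\text{for all }\lambda>0 .$$

*The same margins arise from rank-one adapters placed after an image-dependent diagonal sign matrix.*

**Removing the Shared Adversary.** With $r=1$, the proposition shows that a bank alone certifies nothing.

**Removing the Bank.** Take one of these models, with $r\gg\lambda^2$, as the frozen model. Then the zero adapter has negligible shared error and per-image error $1$.

**Enlarging the Bank.** If $\lambda=o(\sqrt r)$, no dimension-independent size or radius of the bank is sufficient.

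**Adapter Placement.** The last sentence of the proposition shows that small weight rank cannot replace Assumption 4.2. Behind image-dependent gates, rank one can behave like arbitrarily high rank. In particular, our theorems do not cover adapters in every layer of a nonlinear transformer, which is the default configuration of Ghiasvand et al.

## 6 Conclusion

For locally flat models with a low-rank change in input gradients, a shared perturbation and a fixed bank together replace the per-image adversary. We determined the cost of this replacement, whose critical ratio of radii is $\sqrt r/\eta$. The results describe scaling: our constants are too large to give certificates at practical pixel budgets, and we do not claim that the training oracle is efficient. It remains open whether much larger banks can improve the factor $\sqrt{K\beta}$.

## References

- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
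- Z. Charles, H. Rosenberg, D. Papailiopoulos. A geometric perspective on the transferability of adversarial directions. *AISTATS*, 2019.
- A. Fawzi, H. Fawzi, O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- S. Ghiasvand, H. Ehsani Oskouie, M. Alizadeh, R. Pedarsani. Few-shot adversarial low-rank fine-tuning of vision-language models. arXiv:2505.15130, 2025.
- I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. *ICLR*, 2015.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- R. Latała, P. Nayar. Hadamard products and bounds on moments of random vectors. *Advances in Mathematics*, 2020.
- A. Madry et al. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- O. Montasser, S. Hanneke, N. Srebro. Adversarially robust learning with unknown perturbation sets. *COLT*, 2021.
- S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. *CVPR*, 2017.
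- S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, S. Soatto. Robustness of classifiers to universal perturbations: A geometric perspective. *ICLR*, 2018.
- C. K. Mummadi, T. Brox, J. H. Metzen. Defending against universal perturbations with shared adversarial training. *ICCV*, 2019.
- G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the AMS*, 2012.
- B. Pulfer et al. Task-agnostic attacks against vision foundation models. arXiv:2503.03842, 2025.
- A. Radford et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- A. Shafahi et al. Universal adversarial training. *AAAI*, 2020.
- J. Zhang et al. Adversarial prompt tuning for vision-language models. *ECCV*, 2024.
- H. Zheng et al. Efficient adversarial training with transferable adversarial examples. *CVPR*, 2020.

## A Related Work

### A.1 Shared Perturbations

Universal perturbations were introduced by Moosavi-Dezfooli et al. (2017). The closest theorem to ours is that of Moosavi-Dezfooli et al. (2018): if all normals lie near a $d$-dimensional subspace, a shared direction of relative $\ell_2$ size $O(\sqrt d)$ fools most images. In our results, the rank of the adapter replaces the dimension spanned by the normals of the whole model. Mummadi et al. (2019) bound shared risks above by per-image risk. Shafahi et al. (2020) observe that universal training gives some per-image robustness. Theorem 4.2 bounds per-image error in terms of shared error and a correction evaluated on fixed data.

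### A.2 Stored and Transferred Attacks

Reusing attacks is an existing idea. Zheng et al. (2020) carry perturbations between epochs and keep updating them. Zhang et al. (2024) build a bank once, for an image encoder that stays frozen. Pulfer et al. (2025) report transfer from a backbone to its LoRA fine-tunes.

Transfer has been proved from concentration of the data distribution (Fawzi et al., 2018) and from the geometry of accurate linear and shallow classifiers (Charles et al., 2019). Montasser et al. (2021) bound the number of calls to an attack oracle through the Littlestone dimension. Our round bound has no such term, but it uses a shared adversary during training. We know of no earlier result that derives transfer, or a bank valid for a whole adapter family, from robustness to sharing.

### A.3 Tools from Convex Geometry

Lemma B.1 is a form of the little Grothendieck inequality in probability. Truncating Gaussians and absorbing the remainder is a classical device in that subject (see Pisier, 2012), which we implement with a fixed point. Lemma B.3 is related to the polytope approximations of Barvinok (2014) and the moment bounds of Latała and Nayar (2020). Those results concern arbitrary norms and would put an extra logarithm in our exponent. The smoothing step in its proof adapts the standard volume argument for covering numbers.

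## B Robustness Analysis

We first prove two geometric facts about the cube $Q=[-1,1]^n$, and then apply them to adapters.

**Lemma B.1.** *For $d_1,\dots,d_k\in Q$, there is a symmetric random vector $\zeta\in Q$ such that every $g\in\mathbb R^n$ satisfies*

$$\Pr\Big\{|\langle g,\zeta\rangle|\ge\frac{\max_i|\langle g,d_i\rangle|}{12\sqrt k}\Big\}\ge\frac12 .$$

*Proof.* Let $\mathcal C$ be the compact convex set of positive semidefinite matrices with diagonal entries at most $1$. For $\Sigma\in\mathcal C$, let $G\sim\mathcal N(0,\Sigma)$, and let $\bar G$ be $G$ clipped coordinatewise to $[-3,3]$. Put

$$\Psi(\Sigma)=\mathbb E\,(G-\bar G)(G-\bar G)^\top .$$

Writing $G$ as $\Sigma^{1/2}$ times a standard Gaussian vector shows, by dominated convergence, that $\Psi$ is continuous. If $\varphi$ is the standard normal density, each diagonal entry of $\Psi(\Sigma)$ is at most

$$2\int_0^\infty t^2\varphi(3+t)\,dt\le2\varphi(3)\int_0^\infty t^2e^{-3t}dt=\frac{4\varphi(3)}{27}<\frac1{1000}.$$

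Hence the map $\Sigma\mapsto\frac1{2k}\sum_id_id_i^\top+500\,\Psi(\Sigma)$ sends $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $\Sigma$. For this covariance, set $\zeta=\bar G/3$.

Fix $g$ and put $\sigma^2=g^\top\Sigma g$. The fixed-point equation gives

$$\sigma^2\ge\frac{\max_i\langle g,d_i\rangle^2}{2k},\qquad\mathbb E\langle g,G-\bar G\rangle^2\le\frac{\sigma^2}{500}.$$

The claim is trivial if $\sigma=0$. Otherwise,

$$\Pr\{|\langle g,G\rangle|\ge\sigma/2\}\ge1-\frac1{\sqrt{2\pi}}>0.6,\qquad\Pr\{|\langle g,G-\bar G\rangle|\ge\sigma/7\}\le\frac{49}{500}<0.1 .$$

With probability at least $1/2$, therefore, $|\langle g,\zeta\rangle|\ge5\sigma/42$. The lemma follows because $42\sqrt2/5<12$. $\square$

**Lemma B.2.** *Let $W\in\mathcal W_\beta$, let $j\ge1$ be an integer, and let $0<\lambda_0\le\lambda/(12\sqrt j)$. There is a set $X_W$ of mass at most $4\beta$, outside which each perturbation of radius $\lambda_0\epsilon$ fools mass at most $4\beta/j$.*

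*Proof.* Choose $\delta_1,\dots,\delta_j$ of radius $\lambda_0\epsilon$ successively, each maximizing the newly fooled mass. Let $X_W$ be the union of the fooled sets.

Apply Lemma B.1 to the vectors $\delta_i/(\lambda_0\epsilon)$. Each image in $X_W$ has a slot with $\max_i\langle g_W(s),\delta_i\rangle\ge m_W(s)$. Since $\zeta$ is symmetric, the perturbation $12\sqrt j\lambda_0\epsilon\,\zeta$ fools this image with probability at least $1/4$. Its radius is at most $\lambda\epsilon$, so averaging gives $\mathcal D(X_W)\le4\beta$.

The mass that any further perturbation fools outside $X_W$ is at most each of the $j$ greedy increments. It is therefore at most $4\beta/j$. $\square$

**Lemma B.3.** *Let $e$ be a finitely valued random vector in a subspace $E\subseteq\mathbb R^n$ of dimension at most $d$. For every integer $k\ge1$, some $\delta\in Q$ satisfies*

$$\Pr\Big\{|\langle e,\delta\rangle|\ge\frac{\|e\|_1}{24\sqrt k}\Big\}\ge16^{-1-d/k}.$$

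*Proof.* We may assume that $E\ne\{0\}$. Let $Z=\Pi Q$, where $\Pi$ is the orthogonal projection onto $E$. This is a symmetric convex body in $E$. Let $\phi$ be the maximum of the displayed probability over $\delta\in Q$, or equivalently over $\delta\in Z$. Taking the sign vector of an atom of $e$ shows that $\phi>0$.

Draw independent copies $e_1,\dots,e_k$ of $e$, and define

$$S(v)=\#\big\{i:|\langle e_i,v\rangle|\ge\|e_i\|_1/(24\sqrt k)\big\}.$$

Given these copies, draw $\zeta$ from Lemma B.1 with $d_i=\operatorname{sign}e_i$. Let $U$ be uniform on $Z$ and independent of everything else, and put $U'=(\Pi\zeta+U)/2$.

For each $i$, we have $|\langle e_i,\zeta\rangle|\ge\|e_i\|_1/(12\sqrt k)$ with probability at least $1/2$. Conditionally on the copies and $\zeta$, we have $\langle e_i,U\rangle\langle e_i,\zeta\rangle\ge0$ with probability at least $1/2$. Thus $\mathbb E\,S(U')\ge k/4$, and

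$$\phi^{-k/4}\overset{(a)}{\le}\mathbb E\,\phi^{-S(U')}\overset{(b)}{\le}2^d\,\mathbb E\,\phi^{-S(U)}\overset{(c)}{\le}2^{d+k}.$$

Step $(a)$ is Jensen's inequality. For $(b)$, condition on the copies and $\zeta$. Then $U'$ is uniform on a subset of $Z$ of relative volume at least $2^{-d}$. For $(c)$, condition on $U$. Then $S(U)$ is a sum of $k$ independent indicators with means at most $\phi$, and each contributes a factor of at most $1+\phi\cdot\phi^{-1}=2$. Rearranging proves the lemma. $\square$

**Lemma B.4.** *Let $k\ge1$ be an integer and let $\lambda_0=144\sqrt k/\eta$. Suppose that, under each of $W$ and $W'$, every perturbation of radius $\lambda_0\epsilon$ fools mass at most $\beta_0$ within a set $Y$. Then*

$$\mathcal D\big(Y\cap\operatorname{Con}(W,W')\big)\le64\cdot256^{r/k}\beta_0 .$$

*Proof.* Let $p$ be the mass on the left, and assume that $p>0$. For each image in this set, fix a slot witnessing the failure of transfer. Write $g,m$ and $g',m'$ for its normals and clean margins under $W$ and $W'$. By Assumption 4.2, the vector $e=g-g'$ lies in $E_W+E_{W'}$, which has dimension at most $2r$.

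We first show that $e$ is large. We have

$$\langle g,\operatorname{sign}g'\rangle\ge\|g'\|_1-\|e\|_1\ge\|g\|_1-2\|e\|_1 .$$

Failure of transfer and vulnerability give $(1+\eta)(\|g\|_1-2\|e\|_1)<\|g\|_1$, so $\|g\|_1<(2+2/\eta)\|e\|_1$. Consequently,

$$m+m'\le\epsilon\big(\|g\|_1+\|g'\|_1\big)\le\epsilon\Big(5+\frac4\eta\Big)\|e\|_1\le\frac{6\epsilon}\eta\|e\|_1. \tag{2}$$

Apply Lemma B.3 to the conditional distribution of $e$, and multiply the resulting vector by $\lambda_0\epsilon$. We obtain one perturbation $\delta$ such that, on a set of mass at least $16^{-1-2r/k}p$,

$$|\langle g,\delta\rangle|+|\langle g',\delta\rangle|\ge|\langle e,\delta\rangle|\ge\frac{6\epsilon}\eta\|e\|_1\ge m+m' .$$

The last step is (2). Each image in this set is fooled by $\delta$ or $-\delta$, under $W$ or $W'$. Hence $16^{-1-2r/k}p\le4\beta_0$. $\square$

The final lemma describes how a bank is filled. Suppose each $W\in\mathcal W_\beta$ has an exceptional set $X_W$, possibly empty. For a partly filled bank, let $N(W)$ be the set of images outside $X_W$ having an empty slot that is vulnerable for $W$. An *$\alpha$-step* chooses $W\in\mathcal W_\beta$ with $\mathcal D(N(W))>\alpha$, and fills each of these slots with $b_W(s)$.

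**Lemma B.5.** *Suppose that $\mathcal D(\operatorname{Con}(W,W')\setminus(X_W\cup X_{W'}))\le\gamma$ for all $W,W'\in\mathcal W_\beta$, and let $\alpha>0$. Starting from the empty bank, at most $(K-1)/\alpha$ successive $\alpha$-steps are possible. At every stage, all $W\in\mathcal W_\beta$ satisfy*

$$R_{\rm ind}(W,\epsilon)\le R_{\rm bank}(W,b)+\mathcal D(X_W)+\mathcal D(N(W))+\frac{(K-1)\gamma}\alpha .$$

*Proof.* Give each slot the mass of its image. The total is $K-1$, and each step fills more than $\alpha$. This proves the first claim.

Let $W_1,W_2,\dots$ be the adapters used so far. Consider an image outside $X_W\cup N(W)$ that has a slot $s$ vulnerable for $W$, but is not fooled by the bank under $W$. The slot $s$ must have been filled by some $W_t$. It is therefore vulnerable for $W_t$, and the image lies outside $X_{W_t}$. Since $b(s)=b_{W_t}(s)$ does not fool it, the image belongs to $\operatorname{Con}(W,W_t)\setminus(X_W\cup X_{W_t})$. A union bound over $t$ finishes the proof. $\square$

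*Proof of Theorem 4.1.* Apply Lemma B.4 with $Y$ the whole support, $\beta_0=\beta$ and $k=\lfloor(\eta\lambda/144)^2\rfloor\ge1$. Then $\lambda_0\le\lambda$ and $r/k\le2\cdot144^2u$. $\square$

*Proof of Theorem 4.2.* Put

$$\ell=\lfloor(\eta\lambda/1728)^2\rfloor\ge1,\qquad k=\min\{\ell,r\},\qquad j=\lfloor\ell/k\rfloor,\qquad\lambda_0=144\sqrt k/\eta .$$

Then $12\sqrt j\lambda_0\le\lambda$. Take the sets $X_W$ from Lemma B.2, and apply Lemma B.4 to the complement of $X_W\cup X_{W'}$ with $\beta_0=4\beta/j$. The hypothesis of Lemma B.5 holds with

$$\gamma=\frac{256^{1+r/k}}j\,\beta\le2^{17}\,\frac r\ell\,256^{r/\ell}\,\beta .$$

For this inequality, use $k=r$ and $j\ge\ell/(2r)$ when $\ell\ge r$. Otherwise use $k=\ell$ and $j=1$.

Take $\alpha=\sqrt{(K-1)\gamma}$ and perform $\alpha$-steps until none is possible. Every $W\in\mathcal W_\beta$ then has $\mathcal D(N(W))\le\alpha$, so

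$$R_{\rm ind}(W,\epsilon)\le R_{\rm bank}(W,b)+4\beta+2\sqrt{(K-1)\gamma}.$$

The theorem follows from $r/\ell\le2\cdot1728^2u$. $\square$

*Proof of Theorem 4.3.* Every round except the last is an $\alpha$-step, with $\alpha=\sqrt{(K-1)\beta}$ and all $X_W$ empty. Theorem 4.1 supplies $\gamma=Ce^{Cu}\beta$. Lemma B.5 bounds the number of rounds and gives

$$R_{\rm ind}(\widehat W,\epsilon)\le R_{\rm bank}(\widehat W,b)+(1+Ce^{Cu})\sqrt{(K-1)\beta}.$$

By step 1, every $W\in\mathcal W_\beta$ satisfies $R_{\rm bank}(\widehat W,b)\le R_{\rm bank}(W,b)\le R_{\rm ind}(W,(1+\eta)\epsilon)$. Enlarging $C$ completes the proof. $\square$

## C Lower Bounds

By scaling, take $\epsilon=1$. Let $H$ be a power of two, and let $h_1,\dots,h_H\in\{\pm1\}^H$ be the rows of a Hadamard matrix. For $z\in\{\pm1\}^r$, define

$$\psi_{v,z}=\frac{h_v\otimes z}{Hr}.$$

For fixed $z$, these vectors are orthogonal, with $\|\psi_{v,z}\|_2^2=1/(Hr)$ and $\|\psi_{v,z}\|_1=1$. Distinct rows agree in exactly half of their entries, so $\|\psi_{v,z}+\psi_{v',z}\|_1=1$ for $v\ne v'$.

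In both constructions, images can be made distinct by appending identifying coordinates on which all normals vanish.

**Lemma C.1.** *Let $\delta\in\mathbb R^{Hr}$. For each $z$, we have $\sum_v\langle\psi_{v,z},\delta\rangle^2\le\|\delta\|_\infty^2$. Moreover, there are vectors $t_v\in\mathbb R^r$ with $\langle\psi_{v,z},\delta\rangle=\langle z,t_v\rangle$ for all $z$, and $\sum_v\|t_v\|_2^2\le\|\delta\|_\infty^2/r$.*

*Proof.* The first claim is Bessel's inequality together with $\|\delta\|_2^2\le Hr\|\delta\|_\infty^2$. For the second, take $t_v=(h_v^\top\otimes I_r)\delta/(Hr)$. Parseval's identity gives $\sum_v\|t_v\|_2^2=\|\delta\|_2^2/(Hr^2)$. $\square$

*Proof of Theorem 5.1.* Set

$$a=4\eta,\qquad\theta=\frac{64}u\,e^{-u/128},\qquad p_0=\min\Big\{1,\max\Big\{\beta,\sqrt{(K-1)\beta/\theta}\Big\}\Big\}.$$

We must produce a gap of $p_0/4$. Let $J=\lceil2(K-1)/p_0\rceil$ and $p=2(K-1)/J$, so that $p_0/2\le p\le p_0$. Choose $H\ge J$ and an integer $D\ge Jr/a^2$.

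**The instance.** An image is indexed by independent uniform choices of $w\in\{\pm1\}^D$, of $z\in\{\pm1\}^r$, and of an ordered list of $2(K-1)$ distinct elements of $\{1,\dots,J\}$. Split the list into consecutive pairs, one for each slot. In setting (a), take $W_0=I$, and for the slot with pair $\{v,v'\}$ put

$$q(s)=\frac{(1-a)w}D\oplus a(\psi_{v,z}+\psi_{v',z}),\qquad m_0(s)=1+\lambda .$$

The image itself is $x=0\oplus\big(-\frac{\lambda Hr}a\sum_{v\text{ listed}}\psi_{v,z}\big)$.

For $v\le J$, let $\Pi_v$ be the orthogonal projection onto $0\oplus(h_v\otimes\mathbb R^r)$. Then $W_v=I-\Pi_v$ is a rank-$r$ adaptation, with normals $(I-\Pi_v)q(s)$ and clean margins $m_0(s)+\langle\Pi_vq(s),x\rangle$. There are two cases.

- If the pair of $s$ does not contain $v$, the clean margin is $1+\lambda$ and the normal has $\ell_1$ norm $1$. The margin stays positive within radius $\lambda$.
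- If the pair is $\{v,v'\}$, the clean margin is $1$ and the normal is $\frac{(1-a)w}D\oplus a\psi_{v',z}$. Its $\ell_1$ norm is $1$, so the slot is vulnerable.

Thus $R_{\rm ind}(W_v,1)=p$ for every $v$.

**The shared error.** Fix $\delta=\delta'\oplus\delta''$ of radius $\lambda$, and take the vectors $t_{v'}$ of Lemma C.1 for $\delta''$. Conditionally on $v$ being listed, its partner $v'$ is uniform over $J-1$ values. Given $v'$, the inner product of the normal with $\delta$ is a sum of independent signs. Its squared coefficients sum to at most

$$\sigma_{v'}^2=\lambda^2/D+a^2\|t_{v'}\|_2^2,\qquad\text{and}\qquad\sum_{v'\le J}\sigma_{v'}^2\le\frac{2a^2\lambda^2}r=\frac{32}u .$$

Hoeffding's inequality bounds the conditional fooling probability by

$$e^{-1/(2\sigma_{v'}^2)}\le2\sigma_{v'}^2\,e^{-1/(4\sigma_{v'}^2)}\le2\sigma_{v'}^2\,e^{-u/128},$$

where we used $e^{-t}\le1/(2t)$ for $t>0$. These bounds sum to at most $\theta$. Since $1/(J-1)\le2/J=p/(K-1)$,

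$$R_{\rm sh}(W_v,\lambda)\le\min\Big\{p,\frac{p^2\theta}{K-1}\Big\}\le\beta .$$

**The bank error.** Suppose an entry $b'\oplus b''$ of radius $1+\eta$ fools an image under $W_v$. Then $v$ is listed, and its partner $v'$ satisfies $(1-a)(1+\eta)+a\langle\psi_{v',z},b''\rangle\ge1$. Hence

$$\langle\psi_{v',z},b''\rangle\ge\tfrac34+\eta\ge\tfrac34(1+\eta).$$

As $2(3/4)^2>1$, Lemma C.1 allows this for at most one $v'$. The $K-1$ entries of an image therefore fool it under at most $K-1$ of the $J$ adapters. Some $v$ has $R_{\rm bank}(W_v,b)\le(K-1)/J=p/2$, and its gap is at least $p/2\ge p_0/4$. $\square$

*Proof of Proposition 5.2.* Choose $H\ge T\kappa^2/\omega$, and index the images by a uniform $z\in\{\pm1\}^r$. In setting (a), take $x=0$, $W_0=0$, $m_0=1$, $q=z/r$ and $W_v=(h_v^\top\otimes I_r)/H$. Under $W_v$ the margin is $1-\langle\psi_{v,z},\delta\rangle$, so $R_{\rm ind}(W_v,1)=1$.

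The second part of Lemma C.1 and Hoeffding's inequality give $R_{\rm sh}(W_v,\lambda)\le e^{-r/(2\lambda^2)}$. By the first part, a stored perturbation fools its image for at most $\kappa^2$ values of $v$. Averaging over $v$ gives an adapter with bank error at most $T\kappa^2/H\le\omega$.

Finally,

$$\langle\psi_{v,z},\delta\rangle=\frac{(h_v\otimes\mathbf 1)^\top}{Hr}\,\big(I_H\otimes\operatorname{diag}z\big)\,\delta ,$$

which is a rank-one map applied after an image-dependent diagonal sign matrix. $\square$
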